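\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{proc}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Model identification by $V$-fold penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
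\maketitle

\begin{abstract}
A $V$-fold penalty can be multiplied by any factor $\eta_n$, and a diverging factor is expected to identify the true model. We determine when this happens almost surely, in heteroscedastic regression on histograms. Suppose that some competitor is obtained by splitting one cell of the true model. Then the probability of error has exact order $\min(\eta_n,\sqrt n)^{-(V-1)/2}$. When the folds are updated incrementally, identification holds if and only if $\sum n^{-1}\eta_n^{-(V-3)/2}<\infty$, and no other balanced splitting chosen independently of the data does better. Hence no factor works for $V\le3$, and the factor of BIC works exactly for $V\ge6$. When the folds are redrawn at each sample size, no factor works for $V\le5$, even a data-driven one, and larger $V$ require a power of $n$. Finally, we show that $V$ must grow like $\ln\ln n$ to recover the Hannan--Quinn rate, and we compute the critical constant.
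\end{abstract}

\section{Introduction}
When one of the candidate models contains the regression function, a selection procedure may be asked to find the smallest such model. The strong form of this requirement is that, as the data accumulate, the procedure almost surely makes only finitely many mistakes. For deterministic penalties this is well understood. The penalty that is optimal for prediction has to be multiplied by a factor of order at least $\ln\ln n$ \cite{HQ79,Nis88,GvH13}, so that the factor $\frac12\ln n$ of BIC is more than enough.

Arlot \cite{Arl07,Arl09} introduced resampling penalties, which need no knowledge of the noise level. Their $V$-fold version, which extends Burman's corrected cross-validation \cite{Bur89}, costs only $V$ refits per model. It is pointed out in \cite[Sect.~5]{Arl07} that almost sure identification calls for an overpenalization factor tending to infinity, and that with $V$-fold penalties this factor can be set separately from $V$. The variability due to a small $V$ is left unquantified there. For prediction it later proved to be mild: every fixed $V$ is first-order optimal \cite{Arl08}, and in density estimation $V$ acts on the variance through a factor such as $1+4/(V-1)$ \cite{AL16}. But multiplying a random penalty also multiplies its fluctuations. We therefore ask how large the factor must be for identification, and whether it can really be chosen separately from $V$.

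Earlier results on identification by resampling mostly concern convergence in probability (see \cite[Sect.~7]{AC10}). Zhang \cite{Zha93} computed the limiting probability that $V$-fold cross-validation selects the true model. Shao \cite{Sha93,Sha96} and Yang \cite{Yan07} obtained consistency with small training samples. Rao and Wu \cite{RW05} obtained almost sure consistency by adding a separate penalty to cross-validation. We know of no necessary and sufficient condition for almost sure identification, and no exact order for the probability of error, for a penalty computed from a bounded number of resamples.

In this article, we obtain both for least-squares regression on histograms. They depend on $q=d(V-1)$, where $d$ is the smallest dimension gap between the true model and a larger one. Two mechanisms are at work. First, the increment of the penalty is close to the squared norm of a $q$-dimensional random vector, and overfitting occurs whenever this vector passes near the origin. This leads to the series in the Dvoretzky--Erd\H{o}s test for the rate of escape of a random walk \cite{DE51}, which is related to the thorn test of \cite{IM60}. Our vector is in general neither a random walk nor Markov, and we show that no way of changing the folds over time can beat this test. Second, the increment contains a cubic term of order $n^{-1/2}$, which can make it negative. Overpenalizing is then useless, and this makes $q=4$ a second critical dimension. We also treat the family of regular histograms with unbounded dimension, let $V$ grow with $n$, and give a simple modification that works for every $V\ge2$.

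\section{$V$-fold penalization along a growing sample}
Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. with law $P$, and let $P_n$ be the empirical measure of the first $n$ pairs. Given a contrast $\gamma$ and models $(S_m)_{m\in\M}$, we write $\sh_m(Q)$ for the minimizer of $Q\gamma(t)$ over $t\in S_m$, and $\sh_m=\sh_m(P_n)$.

A \emph{splitting rule} gives, for each $n$, a partition of $\{1,\dots,n\}$ into blocks $B_{n,1},\dots,B_{n,V}$ with $|\card(B_{n,j})-n/V|<1$. It may be random, but it is independent of the data. The label $j_n(i)$ is the number of the block containing $i$. The procedure of \cite{Arl07}, with constant $C=\eta_n(V-1)$, is run at every sample size.

\begin{proc}[Overpenalized $V$-fold penalization]\label{algo}
\leavevmode
\begin{enumerate}
\item Fix $V\ge2$, a splitting rule, and factors $\eta_n\ge1$.
\item For $1\le j\le V$, let $P_n^{(-j)}=\frac{V}{(V-1)n}\sum_{i\le n,\,i\notin B_{n,j}}\delta_{(X_i,Y_i)}$, and set
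\[
\pen_n(m)=\eta_n\frac{V-1}{V}\sum_{j=1}^V\big(P_n-P_n^{(-j)}\big)\gamma\big(\sh_m(P_n^{(-j)})\big).
\]
\item Select a minimizer $\mh_n$ of $\crit_n(m)=P_n\gamma(\sh_m)+\pen_n(m)$.
\end{enumerate}
\end{proc}

Let $m_0$ be the true model. The algorithm \emph{identifies} if, almost surely, $\mh_n=m_0$ for all large $n$. It \emph{fails} if, almost surely, $\mh_n\ne m_0$ infinitely often. We say that $m_0$ is \emph{dominated} at time $n$ if some model has both a strictly smaller empirical risk and a strictly smaller penalty. In that case no value of $C$ selects $m_0$, so no data-driven calibration of $C$, such as the slope heuristics, can help.

\subsection*{Examples of splitting rules}
A rule is \emph{incremental} if, for some constant $\kappa$ and every $n$, at most $\kappa$ indices $i\le n$ have $j_{n+1}(i)\ne j_n(i)$.
\begin{enumerate}
\item \emph{Cyclic}: $j_n(i)\equiv i \pmod V$. This is incremental, with $\kappa=0$.
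\item \emph{Contiguous}: $B_{n,j}=\{i:(j-1)n/V<i\le jn/V\}$. This is incremental, with $\kappa=V-1$.
\item \emph{Reshuffled}: the partitions are uniformly distributed, and independent for different $n$. This is what happens when random folds are drawn anew at each run.
\end{enumerate}
In the proofs we condition on the rule, and so treat it as deterministic.

\section{The histogram case}
Let $Y_i=s(X_i)+\xi_i$, with $\E[\xi_i\mid X_i]=0$ and $\E[\xi_i^2\mid X_i]=\sigma^2(X_i)$, and let $\gamma(t,(x,y))=(t(x)-y)^2$. The model $S_m$ consists of the functions that are constant on each cell of a finite partition $(I_\lambda)_{\lambda\in\Lambda_m}$. Its dimension is $D_m$, and we assume $p_\lambda=P(X\in I_\lambda)>0$ for every cell. Our assumptions are the following.
\begin{enumerate}
\item[\hyp{Ag}] Sub-Gaussian noise: $\E[e^{t\xi_i}\mid X_i]\le e^{A^2t^2/2}$ for all $t\in\R$.
\item[\hyp{An}] Non-degenerate noise: $\sigma(X_i)\ge\sigma_{\min}>0$.
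\item[\hyp{Am}] True model: $\M$ is finite, and $s\in S_{m_0}$ for some $m_0\in\M$. Every other model either has a positive bias $\inf_{t\in S_m}\E(t(X)-s(X))^2$, or strictly refines $m_0$. The set $\M^+$ of these refinements is not empty.
\end{enumerate}
Assumption \hyp{Ag} covers both the bounded data of \cite{Arl07} and Gaussian noise. Finiteness of $\M$ is removed in Theorem~\ref{th.reg}. We put
\[
d=\min_{m\in\M^+}(D_m-D_{m_0}),\qquad q=d(V-1),\qquad \zeta_n=\min(\eta_n,\sqrt n).
\]
The positive constants $c$ and $L$ may change from line to line. They may depend on $P,\M,V,\kappa$, but not on $n$ or $\eta_n$. Bounds are stated for $n$ large enough.

\subsection*{An expansion of the penalty}
Let $N_{\lambda j}$ count the indices $i\in B_{n,j}$ with $X_i\in I_\lambda$, let $N_\lambda=n\ph_\lambda=\sum_jN_{\lambda j}$, and let $\bh_\lambda$ be the mean of the $Y_i$ in $I_\lambda$. Define
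\[
w_{\lambda j}=\frac{V}{V-1}\Big(1-\frac{N_{\lambda j}}{N_\lambda}\Big),\qquad
t_{\lambda j}=\frac{V\sqrt n}{N_\lambda}\sum_{i\in B_{n,j},\,X_i\in I_\lambda}(Y_i-\bh_\lambda).
\]
Replacing $P_n$ by $P_n^{(-j)}$ multiplies the mass of $I_\lambda$ by $w_{\lambda j}$, and shifts $\bh_\lambda$ by $-t_{\lambda j}/((V-1)w_{\lambda j}\sqrt n)$. Since $\sum_j(P_n-P_n^{(-j)})=0$, Pythagoras' theorem gives
\begin{equation}\label{eq.pen}
n\pen_n(m)=\theta_nQ_n(m),\qquad Q_n(m)=\frac1V\sum_{\lambda,j}\ph_\lambda\,h(w_{\lambda j})\,t_{\lambda j}^2\ \ge0,
\end{equation}
where $\theta_n=2\eta_n/(V-1)$ and $h(w)=(1+w)/(2w^2)$. This requires $w_{\lambda j}>0$ for all $\lambda,j$, which holds outside an event of exponentially small probability. The convention used on that event does not matter.

Now fix $m\in\M^+$. Each cell $\lambda$ of $m$ lies in a \emph{parent} cell $\mu$ of $m_0$. We equip the arrays $f=(f_{\lambda j})$ with the inner product $\langle f,f'\rangle=V^{-1}\sum_{\lambda,j}p_\lambda f_{\lambda j}f'_{\lambda j}$ and its norm $\|\cdot\|$. Products and quotients of arrays are entrywise, and $f(x,j)$ means $f_{\lambda j}$ for $x\in I_\lambda$. Let $\bar f$ be the average of $f$ over $j$, and $\Av f$ its $p$-weighted average over the cells with the same parent. These are commuting orthogonal projections, and
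\[
\U=\{f:\bar f=0,\ \Av f=0\}\quad\text{has dimension}\quad q_m=(D_m-D_{m_0})(V-1).
\]
The noise and the design are summarized by the arrays
\[
(y_n)_{\lambda j}=\frac{V}{p_\lambda\sqrt n}\sum_{i\in B_{n,j},\,X_i\in I_\lambda}\xi_i,\qquad (e_n)_{\lambda j}=\frac{VN_{\lambda j}}{np_\lambda}-1 .
\]
As in a two-way analysis of variance, we extract from $y_n$ a cell effect, a block effect and an interaction:
\[
g_n=\bar y_n-\Av\bar y_n,\qquad v_n=\Av y_n-\Av\bar y_n,\qquad u_n=y_n-\bar y_n-v_n .
\]
Thus $u_n$ is the projection of $y_n$ on $\U$. The product $g_nv_n$ also lies in $\U$. Let $x_n$ be the projection of $\sqrt n\,e_n$ on $\U$. For any array $f$ and any $f'\in\U$,
\begin{equation}\label{eq.sum}
\langle y_n,f\rangle+\langle x_n,f'\rangle=\frac1{\sqrt n}\sum_{i\le n}\big[\xi_if(X_i,j_n(i))+f'(X_i,j_n(i))\big].
\end{equation}
The summands are independent and centered, and their two parts are uncorrelated. Hence the covariance of $(y_n,x_n)$ has its spectrum in $[c,L]$.

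Let $\delta_n=\max_{\lambda,j}|(e_n)_{\lambda j}|$. Bernstein's inequality, and the Chernoff bound for a sum of independent squared sub-Gaussian variables given the design, yield
\begin{equation}\label{eq.conc}
\begin{aligned}
\Prob(\delta_n>z)&\le2D_mV\exp\big(-cz^2n\min\nolimits_\lambda p_\lambda/V\big)&&(0<z\le1),\\
\Prob\big(\delta_n\le\tfrac14,\ \|y_n\|^2&>LA^2(D_mV+z)\big)\le e^{-z}&&(z>0),
\end{aligned}
\end{equation}
with numerical constants. Finally, put $G_n(m)=n\big(P_n\gamma(\sh_{m_0})-P_n\gamma(\sh_m)\big)$.

\begin{lemma}\label{le.exp}
Let $m\in\M^+$ and $\delta_n\le1/4$. Dropping the index $n$, we have $G(m)=\|g\|^2+O(\delta\|y\|^2)$, $Q(m_0)=O(\|y\|^2)$ and
\begin{align}
Q(m)-Q(m_0)&=\|u\|^2-\frac{2}{\sqrt n}\langle x,gv\rangle+O\big(\delta\|y\|\|u\|+\delta^2\|y\|^2\big)\label{eq.exp}\\
&=\|u\|^2+O(\delta\|y\|^2).\notag
\end{align}
All the implied constants are numerical.
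\end{lemma}

\begin{proof}
Since $s$ is constant on each cell,
\[
t=\frac1{1+\bar e}\Big(y-\frac{1+e}{1+\bar e}\,\bar y\Big),\qquad w=1-\frac{e-\bar e}{(V-1)(1+\bar e)} .
\]
The corresponding quantities $t^0,w^0$ for the parent cells are given by the same formulas, with $(\Av y,\Av e)$ in place of $(y,e)$. The array $\widehat g_\lambda=\sqrt n(\bh_\lambda-\bh_\mu)$ equals $\bar y/(1+\bar e)-\Av\bar y/(1+\Av\bar e)$. So the entries of $w$ and $w^0$ are $1+O(\delta)$ and lie in $[1/3,5/3]$, and
\[
\|t-v-u\|+\|t^0-v\|+\|\widehat g-g\|=O(\delta\|y\|).
\]
Write $\widehat E f=V^{-1}\sum\ph_\lambda f_{\lambda j}=\langle1+\bar e,f\rangle$. The first two claims follow from $G(m)=\widehat E\,\widehat g^2$ and $Q(m_0)=\widehat E[h(w^0)(t^0)^2]$. Next, $Q(m)-Q(m_0)$ is obtained by applying $\widehat E$ to
\begin{multline*}
h(w)(t-t^0)^2+2\big(h(w)-h(w^0)\big)t^0(t-t^0)\\
+\big(h(w)-h(w^0)\big)(t^0)^2+2h(w^0)t^0(t-t^0).
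\end{multline*}
By Cauchy--Schwarz, the first two terms give $\|u\|^2$, up to the remainder in \eqref{eq.exp}. The third term gives $O(\delta^2\|y\|^2)$ by a Taylor expansion of $h$ at $w^0$, because $\sum_{\lambda\subset\mu}\ph_\lambda(w-w^0)_{\lambda j}=0$. For the last term, the identity $\sum_{\lambda\subset\mu}\ph_\lambda\widehat g_\lambda=0$ gives
\[
\sum_{\lambda\subset\mu}\ph_\lambda(t-t^0)_{\lambda j}=-\sum_{\lambda\subset\mu}\frac{VN_{\lambda j}}{n}\,\widehat g_\lambda=-\sum_{\lambda\subset\mu}p_\lambda(e-\bar e)_{\lambda j}\,\widehat g_\lambda .
\]
This term therefore contributes
\[
-2\langle e-\bar e,\widehat g\,h(w^0)t^0\rangle=-2\langle e-\bar e,gv\rangle+O(\delta^2\|y\|^2).
\]
Since $gv\in\U$, we have $\langle e-\bar e,gv\rangle=\langle e,gv\rangle=n^{-1/2}\langle x,gv\rangle$. This is at most $\delta\|y\|^2$ in absolute value.
\end{proof}

\begin{remark}
The cubic term in \eqref{eq.exp} is a confounding effect, as in Simpson's paradox. The cells are not equally represented in the blocks, so the small model reads part of the cell effect as a difference between blocks, and is penalized for it.
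\end{remark}

We deduce a necessary condition and a sufficient condition for overfitting. For a set $\I$ of indices, let $Z_n(\I)$ be the Euclidean vector with coordinates
\[
\sum_{i\in\I\cap B_{n,j}}\xi_i\one_{X_i\in I_\lambda}\quad\text{and}\quad\sum_{i\in\I\cap B_{n,j}}(\one_{X_i\in I_\lambda}-p_\lambda),\qquad\lambda\in\Lambda_m,\ j\le V.
\]
With $Z_n=Z_n(\mathbb N)$, we have $u_n=\Pi Z_n/\sqrt n$ for a fixed linear map $\Pi$, and $\|y_n\|+\sqrt n\,\delta_n\le L(1+|Z_n|/\sqrt n)$.

Choose a cell effect $g^\star$ and a block effect $v^\star$ with $\|g^\star\|=\|g^\star v^\star\|=1$. This is possible by taking both supported on one parent cell that is split. Set
\[
R_n=\max\big\{\sqrt{\zeta_n}\,\|u_n\|,\ \|y_n-u_n-g^\star-v^\star\|,\ \|x_n-g^\star v^\star\|\big\}.
\]

\begin{lemma}\label{le.over}
Let $m\in\M^+$.
\begin{enumerate}
\item[(a)] If $\delta_n\le1/4$ and $\crit_n(m)\le\crit_n(m_0)$, then
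\begin{equation}\label{eq.nec}
\|u_n\|^2\le L(\eta_n^{-1}+\delta_n)\|y_n\|^2,
\end{equation}
where $L$ depends only on $V$. Hence $\|u_n\|\le L\zeta_n^{-1/2}(1+|Z_n|/\sqrt n)^2$.
\item[(b)] There is $\alpha\in(0,1/4]$ such that, for large $n$, the conditions $\delta_n\le n^{-1/3}$ and $R_n\le\alpha$ imply $\crit_n(m)<\crit_n(m_0)$. If $\zeta_n=\sqrt n$, they imply that $m_0$ is dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $n(\crit_n(m)-\crit_n(m_0))=\theta_n(Q_n(m)-Q_n(m_0))-G_n(m)$, so (a) follows from Lemma~\ref{le.exp}. For (b), take $\alpha$ so small that $R_n\le\alpha$ forces $\|g_n\|^2\ge3/4$ and $\langle x_n,g_nv_n\rangle\ge1/2$. Then $\|y_n\|\le L$, $G_n(m)\ge1/2$, and
\[
Q_n(m)-Q_n(m_0)\le2\|u_n\|^2-n^{-1/2}+Ln^{-2/3}\le\frac1{8\zeta_n}-\frac1{2\sqrt n}.
\]
The right side is less than $1/(8\eta_n)$, and is negative if $\zeta_n=\sqrt n$. We conclude with $\theta_n\le2\eta_n$.
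\end{proof}

\subsection*{Small-ball estimates}
The next lemma is a standard Fourier argument. It needs no smoothness of the law of the noise.

\begin{lemma}\label{le.ball}
Let $S=\sum_iS_i$ be a finite sum of independent centered vectors in $\R^k$, with covariance $\Sigma$. Assume that $\E|t\cdot S_i|^3\le\varepsilon|t|\,\E(t\cdot S_i)^2$ for all $t$ and $i$.
\begin{enumerate}
\item[(a)] For all $z\in\R^k$ and $r>0$, $\Prob(|S-z|\le r)\le L_k(r+\varepsilon)^k(\det\Sigma)^{-1/2}$.
\item[(b)] Suppose that $\Sigma$ has its spectrum in $[1/M,M]$, that $|z|\le M$, and that $\varepsilon\le\varepsilon_0(k,M)$. Then $\Prob(|S-z|\le r)\ge c_{k,M}r^k$ for $\varepsilon^{2/3}\le r\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of $S$, and $a_i=\E(t\cdot S_i)^2$. Jensen's inequality gives $a_i\le\varepsilon^2|t|^2$, and Taylor's formula gives
\begin{equation}\label{eq.taylor}
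\big|\E e^{\mathrm it\cdot S_i}-1+a_i/2\big|\le\varepsilon|t|a_i/6 .
\end{equation}
So $|\phi(t)|\le\exp(-t\cdot\Sigma t/3)$ for $|t|\le1/\varepsilon$. Esseen's inequality \cite{Ess68} states that $\Prob(|S-z|\le r)\le L_kr^k\int_{|t|\le1/r}|\phi(t)|\,dt$. Applying it with radius $r+\varepsilon$ proves (a).

For (b), let $\Xi$ be an independent vector with all moments finite, whose characteristic function is supported in the unit ball. The characteristic function of $S+\varepsilon\Xi$ is bounded by $e^{-|t|^2/(3M)}$. By \eqref{eq.taylor}, its difference with $e^{-t\cdot\Sigma t/2}$ tends to $0$ with $\varepsilon$ for each $t$, uniformly in $S$. By Fourier inversion, the density of $S+\varepsilon\Xi$ is then uniformly close to that of $\mathcal N(0,\Sigma)$. In particular it is bounded below on the ball of radius $M+1$. Therefore
\[
\Prob(|S-z|\le r)\ge\Prob(|S+\varepsilon\Xi-z|\le r/2)-\Prob(|\Xi|>\varepsilon^{-1/3}/2)\ge cr^k-o(\varepsilon^{2k/3}).\qedhere
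\]
\end{proof}

The $L^2$ and $L^3$ norms are equivalent on the finite-dimensional space $\{\xi f(X)+f'(X):f,f'\in S_m\}$. So Lemma~\ref{le.ball} applies to the sums \eqref{eq.sum}, and to their subsums, with $\varepsilon=L/\sqrt n$. Define the event
\[
E_n(r)=\big\{\|u_n\|\le r,\ \|y_n-u_n-g^\star-v^\star\|\le\tfrac\alpha2,\ \|x_n-g^\star v^\star\|\le\tfrac\alpha2\big\}.
\]

\begin{lemma}\label{le.cone}
Let $m\in\M^+$.
\begin{enumerate}
\item[(a)] Let $\I$ contain at least $n/(2V)$ indices of each block, and let $Z=Z_n(\I)/\sqrt n$. For $r\ge n^{-1/2}$, $\Prob\big(\|\Pi Z\|\le r(1+|Z|)^2\big)\le Lr^{q_m}$.
\item[(b)] For $n^{-3/10}\le r\le\alpha/2$, $\;cr^{q_m}\le\Prob(E_n(r))\le Lr^{q_m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $\I$ into two parts, each with at least $n/(5V)$ indices of each block, and write $Z=Z'+Z''$ accordingly. On the part of the event where $|Z'|\le|Z''|$, we have $\|\Pi Z'+\Pi Z''\|\le r(1+2|Z''|)^2$. The covariance of $\Pi Z'$ is bounded below on $\U$. Conditioning on $Z''$ and using Lemma~\ref{le.ball}(a), this part has probability at most $Lr^{q_m}\E(1+2|Z''|)^{2q_m}\le Lr^{q_m}$. The other part is symmetric.

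(b) The upper bound is Lemma~\ref{le.ball}(a) for $u_n$. For the lower bound, let $k$ be the dimension of $(y_n,x_n)$. The set defining $E_n(r)$ is bounded, and contains at least $cr^{q_m-k}$ disjoint balls of radius $r/2$. Apply Lemma~\ref{le.ball}(b) to each of them.
\end{proof}

\section{Main results}
With a deterministic penalty, the probability of overfitting is exponentially small in $\eta_n$. With a $V$-fold penalty it is only polynomially small, and it has a floor.

\begin{theorem}\label{th.prob}
Assume \hyp{Ag}, \hyp{An} and \hyp{Am}, and take any splitting rule. If $\eta_n=o(n/\ln n)$, then for large $n$,
\[
c\,\min(\eta_n,\sqrt n)^{-q/2}\le\Prob(\mh_n\ne m_0)\le L\,\min(\eta_n,\sqrt n)^{-q/2}.
\]
The lower bound needs no growth condition on $\eta_n$. Moreover, $m_0$ is dominated at time $n$ with probability at least $cn^{-q/4}$.
\end{theorem}

\begin{proof}
By \eqref{eq.conc}, $\Prob(\delta_n>n^{-1/3})\le L\exp(-cn^{1/3})$, which is negligible. For the lower bounds, take $m\in\M^+$ with $q_m=q$. Combine Lemma~\ref{le.over}(b) with Lemma~\ref{le.cone}(b) for $r=\alpha\zeta_n^{-1/2}/2$. Domination does not depend on $\eta_n$, so for the last claim we may take $\eta_n=\sqrt n$.

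For the upper bound, Lemmas~\ref{le.over}(a) and~\ref{le.cone}(a) show that each $m\in\M^+$ is selected with probability at most $L\zeta_n^{-q_m/2}$. Now let $m$ have a positive bias. Then
\[
P_n\gamma(\sh_m)-P_n\gamma(\sh_{m_0})=\sum_{\mu\in\Lambda_{m_0}}\ph_\mu\bh_\mu^2-\sum_{\lambda\in\Lambda_m}\ph_\lambda\bh_\lambda^2
\]
is a continuous function of finitely many sub-Gaussian empirical means. So it exceeds half the bias with probability at least $1-Le^{-cn}$. Also $\pen_n(m)\ge0$, while Lemma~\ref{le.exp} and \eqref{eq.conc} give $\pen_n(m_0)\le L\eta_n\ln(n)/n=o(1)$ with probability at least $1-Ln^{-q-2}$. Hence
\begin{equation}\label{eq.under}
\Prob(\mh_n\text{ has a positive bias})\le Ln^{-q-2},
\end{equation}
which completes the proof.
\end{proof}

To pass to the whole sequence $(\mh_n)$, we need to know how slowly $u_n$ can move. The next lemma shows that keeping the blocks balanced forces it to move, in every direction, at least as fast as a random walk.

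\begin{lemma}\label{le.angle}
Let $l-k>4V^2$, with either $l\le k+k/V$ or $l\ge2Vk$. For every splitting rule,
\begin{equation}\label{eq.angle}
\var\big(\langle u_l,f'\rangle-\langle u_k,f\rangle\big)\ge c\,\frac{l-k}{l}\,\|f'\|^2\qquad\text{for all }f,f'\in\U .
\end{equation}
For almost every realization of the reshuffled rule, the lower bound $c\|f'\|^2$ holds for all large $k$ and all $k<l\le2k$.
\end{lemma}

\begin{proof}
Put $B_{k,0}=\{k+1,\dots,l\}$. For $a,b\in\R^V$, with $a_0=0$, let
\[
\mathcal D(a,b)=\sum_{i=0}^V\sum_{j=1}^V\card(B_{k,i}\cap B_{l,j})\,(a_i-b_j)^2 .
\]
By \eqref{eq.sum}, the variance is at least $\sigma_{\min}^2l^{-1}\sum_\lambda p_\lambda\mathcal D(\sqrt{l/k}\,f_{\lambda\cdot},f'_{\lambda\cdot})$. So it suffices to prove that $\mathcal D(a,b)\ge c(l-k)|b|^2$ whenever $\sum_jb_j=0$. If $l\ge2Vk$, every $B_{l,j}$ has at least $l/(4V)$ elements in $B_{k,0}$, and the terms with $i=0$ suffice.

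Let $l\le k+k/V$. Join an old block $B_{k,i}$, $0\le i\le V$, to a new block $B_{l,j}$ when they share at least $(l-k)/(2V^2(V+1))$ elements. We claim that all the new blocks lie in one connected component of this graph. Otherwise, some component avoids $B_{k,0}$ and has $t\ge1$ new blocks and $t'\le V$ old blocks. The union of its new blocks and the union of its old blocks differ only by intersections that are not edges. Comparing their sizes,
\[
\frac{|tl-t'k|}{V}\le\frac{l-k}{2V}+2V<\frac{l-k}{V}.
\]
But $tl-t'k\ge l-k$ if $t'\le t$, and $t'k-tl\ge k-(V-1)(l-k)\ge l-k$ if $t'>t$. This contradiction proves the claim.

Along each edge, $(a_i-b_j)^2\le L\mathcal D(a,b)/(l-k)$. By connectedness, the same bound holds for every $(b_j-b_{j'})^2$. Since $\sum_jb_j=0$, it holds for $|b|^2$.

For the reshuffled rule, apply Hoeffding's inequality for hypergeometric variables and the Borel--Cantelli lemma. Almost surely, for large $k$ and $k<l\le2k$, all the intersections with $i,j\ge1$ have at least $k/(2V^2)$ elements. The previous paragraph then gives $\mathcal D(a,b)\ge ck|b|^2$.
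\end{proof}

\begin{theorem}\label{th.as}
Assume \hyp{Ag}, \hyp{An} and \hyp{Am}. Let $(\eta_n)$ be non-decreasing, and put
\[
\mathcal S_1=\sum_n\frac{1}{n\,\eta_n^{(q-2)/2}},\qquad\mathcal S_2=\sum_n\frac1{\min(\eta_n,\sqrt n)^{q/2}} .
\]
\begin{enumerate}
\item[(i)] If $\mathcal S_1=\infty$, Algorithm~\ref{algo} fails for every splitting rule. If $q\le2$, then for every rule, $m_0$ is a.s. dominated infinitely often.
\item[(ii)] If $\mathcal S_1<\infty$ and $\eta_n=o(n/\ln n)$, it identifies for every incremental rule.
\item[(iii)] If $\mathcal S_2=\infty$, it fails for the reshuffled rule. If $q\le4$, then for this rule, $m_0$ is a.s. dominated infinitely often.
\item[(iv)] If $\mathcal S_2<\infty$ and $\eta_n=o(n/\ln n)$, it identifies for every splitting rule.
\end{enumerate}
\end{theorem}

Thus incremental rules are the best possible for identification, and reshuffling is the worst possible.

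\begin{proof}
By \eqref{eq.conc}, almost surely $\delta_n\le n^{-1/3}$ for large $n$. Part (iv) follows from Theorem~\ref{th.prob} and the Borel--Cantelli lemma.

\medskip\noindent\emph{Part (ii).} By \eqref{eq.under}, it is enough to exclude each $m\in\M^+$. Since $\mathcal S_1<\infty$, we have $q\ge3$, $\eta_n\to\infty$ and $\sum_b\zeta_{2^b}^{1-q/2}<\infty$. Fix $N=2^b$ and $r=\zeta_N^{-1/2}$. Cover $[N,2N]$ by at most $2r^{-2}$ windows $\{k,\dots,k+\Delta\}$, with $\Delta=\lfloor Nr^2\rfloor$ and $N\le k\le2N$.

In one window, let $\I$ be the set of the indices $i\le k$ whose label never changes. It omits at most $\kappa\Delta=o(k)$ of them. Put
\[
Z=\frac{Z_k(\I)}{\sqrt k},\qquad H=\max_{k\le l\le k+\Delta}\frac{|Z_l-Z_k(\I)|}{\sqrt k}.
\]
The variable $H$ involves only observations outside $\I$, so it is independent of $Z$. Each increment $Z_l-Z_{l'}$ is a sum of at most $(\kappa+1)|l-l'|$ independent centered sub-Gaussian terms, and $Z_k-Z_k(\I)$ is a sum of at most $\kappa\Delta$ such terms. Dyadic chaining then gives, for each $p>2$,
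\[
(\E H^p)^{1/p}\le L_p\,k^{-1/2}\sum_{i\ge0}2^{i/p}(2^{-i}\Delta)^{1/2}\le L_p\,r .
\]
If $m$ is selected at a time $l$ of the window with $\delta_l\le1/4$, Lemma~\ref{le.over}(a) yields
\[
\|\Pi Z\|\le L\big(H+r(1+H)^2\big)(1+|Z|)^2 .
\]
By Lemma~\ref{le.cone}(a), applied conditionally on $H$, this has probability at most $L\,\E(H+r(1+H)^2)^{q_m}\le Lr^q$. The sum over the windows is at most $Lr^{q-2}=L\zeta_{2^b}^{1-q/2}$, which is summable in $b$.

\medskip\noindent\emph{Parts (i) and (iii).} Take $m\in\M^+$ with $q_m=q$. We show that $\liminf R_n\le\alpha/2$ almost surely, which gives failure by Lemma~\ref{le.over}(b). The claims on domination then follow by taking $\eta_n=\sqrt n$, for which $\mathcal S_1=\infty$ if $q\le2$, and $\mathcal S_2=\infty$ if $q\le4$.
\begin{enumerate}
\item \emph{Zero--one law.} Changing finitely many observations changes $(y_n,x_n)$ by $O(n^{-1/2})$, and $\sqrt{\zeta_n}\le n^{1/4}$. So $\liminf R_n$ is a tail variable, and it suffices to obtain a positive probability.

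\item \emph{First moments.} Let $n_b=(4V)^b$, $J_b=\{n_b,\dots,n_b+n_b/V\}$ and $r_b=\alpha\zeta_{n_{b+1}}^{-1/2}/2$. Note that $r_b\ge cn_b^{-1/4}$. For $l\in J_b$, write $E_l=E_l(r_b)$. This event implies $R_l\le\alpha/2$, and $cr_b^q\le\Prob(E_l)\le Lr_b^q$ by Lemma~\ref{le.cone}(b).

\item \emph{Pairs.} Let $k\in J_b$ and $l\in J_{b'}$, with $l-k>4V^2$. Then Lemma~\ref{le.angle} applies. Inequality \eqref{eq.angle} bounds from below the Schur complement in the covariance of $(u_k,u_l)$, so this covariance has determinant at least $c((l-k)/l)^q$. Lemma~\ref{le.ball}(a) applies to $(u_k/r_b,u_l/r_{b'})$ with $\varepsilon=L$, and gives
\[
\Prob(E_k\cap E_l)\le L\,r_b^q\,r_{b'}^q\Big(\frac{l}{l-k}\Big)^{q/2}.
\]
The last factor is bounded if $b'>b$. For the reshuffled rule it can be dropped for all $k<l$. Hence, for $k\in J_b$, we have $\sum_{l\in J_b}\Prob(E_k\cap E_l)\le Lr_b^qK_b$, where
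\[
K_b=\begin{cases}1+\sum_{i=1}^{n_b}\min\{1,(n_br_b^2/i)^{q/2}\}&\text{in case (i),}\\[2pt]1+n_br_b^q&\text{in case (iii).}\end{cases}
\]

\item \emph{Divergence.} Put $\pi_b=n_br_b^q/K_b$. In case (i), $K_b$ is at most $Ln_br_b$ if $q=1$, at most $Ln_br_b^2\ln n_b$ if $q=2$, and at most $Ln_br_b^2$ if $q\ge3$. So $\pi_b$ is at least $c$, $c/b$ and $cr_b^{q-2}$ respectively. In case (iii), $\pi_b\ge\frac12\min(1,n_br_b^q)$. Since $\zeta_n$ is non-decreasing and $\zeta_n\le\eta_n$, Cauchy's condensation test gives $\sum_b\pi_b=\infty$ in every case.

\item \emph{Conclusion.} We use a weighted form of the second moment argument of \cite{KS64}. For a large fixed $b_0$, let
\[
W_B=\sum_{b=b_0}^B\frac1{K_b}\sum_{l\in J_b}\one_{E_l},\qquad M_B=\sum_{b=b_0}^B\pi_b .
\]
Steps 2 and 3 give $\E W_B\ge cM_B$ and $\E W_B^2\le L(M_B+M_B^2)$. As $M_B\to\infty$, the Paley--Zygmund inequality shows that $\Prob(W_B\ge cM_B/2)$ stays bounded away from $0$. So, with positive probability, $W_B\to\infty$ and infinitely many $E_l$ occur.\qedhere
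\end{enumerate}
\end{proof}

The same tests hold for regular histograms of growing dimension, without any fixed upper bound on the true dimension.

\begin{theorem}\label{th.reg}
Assume \hyp{Ag} and \hyp{An}, and let $X$ have a density on $[0,1)$ bounded away from $0$ and $\infty$. Let $s$ be a regular histogram, with minimal number of pieces $D_0$. At time $n$, select among the regular histograms with $D\le n/\ln^2n$ pieces. Then Theorem~\ref{th.as} holds with $d=D_0$, provided that $o(n/\ln n)$ is replaced by $o(n/\ln^2n)$.
\end{theorem}

\begin{proof}
We index the models by $D$. Those containing $s$ are the multiples of $D_0$. Parts (i) and (iii) only compare $D_0$ with $2D_0$, so they are unchanged. For (ii) and (iv), it suffices to find a constant $D_1$ such that, eventually, $\crit_n(D)>\crit_n(D_0)$ for all $D\ge D_1$. The constants below do not depend on $D$.

By \eqref{eq.conc}, almost surely for large $n$, we have $Q_n(D_0)\le L\ln n$, and $\delta_n\le L\sqrt{D\ln(n)/n}$ for every $D$. Identify functions with their values at $X_1,\dots,X_n$. Let $\widetilde\xi\in\R^n$ be the projection of the noise on the histograms built on the common refinement of the partitions $D$ and $D_0$. This refinement has at most $D+D_0$ cells, so eventually $|\widetilde\xi|^2\le L(D+\ln n)$ for every $D$. Since $P_n\gamma(\sh_{D_0})\le P_n\gamma(s)$,
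\begin{equation}\label{eq.gain}
G_n(D)\le|\widetilde\xi|^2-|s-\sh_D+\widetilde\xi|^2 .
\end{equation}
\begin{enumerate}
\item \emph{Models with $D\ge L_1\ln n$.} The function $s$ is constant on at least $D-D_0$ cells. Given the design, their terms in \eqref{eq.pen} are independent, and by the Paley--Zygmund inequality each exceeds $c$ with probability at least $c$. So $Q_n(D)\ge cD$, except with probability $e^{-cD}$. If $L_1$ is large enough, we eventually have $Q_n(D)-Q_n(D_0)\ge cD/2$ and $G_n(D)\le LD$ for all these models. They are excluded because $\eta_n\to\infty$.

\item \emph{Non-multiples of $D_0$ with $D\le L_1\ln n$.} Some jump of $s$ lies inside a cell, at distance at least $1/(DD_0)$ from its ends. Eventually, the two intervals of this length adjacent to the jump each contain at least $cn/D$ points. So $|s-\sh_D|^2\ge cn/\ln n$, and \eqref{eq.gain} gives $G_n(D)\le-cn/\ln n$. These models are excluded because $\theta_nQ_n(D_0)=o(n/\ln n)$.

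\item \emph{Multiples of $D_0$ with $D_1\le D\le2L_1\ln n$.} Let $\rho=(\ln n)^{-a}$ in case (ii), and $\rho=n^{-a}$ in case (iv). The series converges and $\eta_n$ is monotone, so we can choose $a\in(0,1/8]$ with $\eta_n\ge\rho^{-4}$ for large $n$. Then $\eta_n^{-1}+\delta_n=o(\rho^3)$. By \eqref{eq.nec}, the model is excluded as soon as the inequalities
\begin{equation}\label{eq.good}
\|u_n\|\ge\rho\sqrt D\qquad\text{and}\qquad\|y_n\|\le\sqrt{D/\rho}
\end{equation}
hold up to a factor $2$.

We work on $\{\delta_n\le1/4\}$. By \eqref{eq.conc}, the second inequality is violated with probability at most $e^{-cD/\rho}$. For the first, take $D_1\ge2D_0$, and form at least $D/3$ disjoint pairs $(\lambda,\lambda')$ of cells with a common parent. Each pair defines
\[
\chi=D^{-1/2}(y_{\lambda1}-y_{\lambda2}-y_{\lambda'1}+y_{\lambda'2}).
\]
This is unchanged when $y$ is replaced by $u$, so $\|u_n\|^2\ge c\sum\chi^2$. If $\|u_n\|<\rho\sqrt D$, at least half of the pairs therefore have $|\chi|\le L\rho$. Given the design, the variables $\chi$ are independent with variances at least $c$. Lemma~\ref{le.ball}(a), with $\varepsilon=L\sqrt{D/n}$, bounds the probability of each event $\{|\chi|\le L\rho\}$ by $L'\rho$. Altogether, \eqref{eq.good} is violated with probability at most $e^{-cD/\rho}+2^D(L'\rho)^{D/6}\le\rho^{cD}$.

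In case (iv), this is summable over $n$ and $D\ge D_1$ if $D_1$ is large. In case (ii), it is summable for large $D_1$ when $n$ runs over a grid of $b^5$ regularly spaced points in each $[2^b,2^{b+1}]$. Let $k$ be the last grid point before $l$. The rule is incremental, so the sub-Gaussian bound and a union bound show that, eventually,
\[
\|y_l-y_k\|\le LD\sqrt{b^{-5}\ln l}\le L/b=o(\rho)
\]
for all these models. So \eqref{eq.good} holds at time $l$ up to a factor $2$.\qedhere
\end{enumerate}
\end{proof}

\section{Links with the Hannan--Quinn criterion}
For fixed $V$, the factor must be at least a power of $\ln n$. We now find how many blocks are needed to bring it down to the order $\ln\ln n$ of \cite{HQ79}.

For $m\in\M^+$, let $\varphi$ be the vector formed by an orthonormal basis of the orthogonal complement of $S_{m_0}$ in $S_m\subset L^2(P)$. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the covariance $\Sigma_m$ of $\xi\varphi(X)$. For $a>0$ and $0<\omega<\infty$, define
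\[
\Psi_m(a)=\frac\omega2\sum_i\ln\Big(1+\frac{2a\,\tau_i}{\omega\,\tau_1}\Big).
\]
By continuity, set $\Psi_m(a)=0$ if $\omega=0$, and $\Psi_m(a)=a\sum_i\tau_i/\tau_1$ if $\omega=\infty$.

\begin{theorem}\label{th.hq}
Assume \hyp{Ag}, \hyp{An} and \hyp{Am}, and let $\eta_n\sim a\ln\ln n$. Use either the cyclic rule with a non-decreasing number $V_n\ge2$ of blocks such that $V_n/\ln\ln n\to\omega\in[0,\infty)$, or the leave-one-out ($V_n=n$, $\omega=\infty$). Algorithm~\ref{algo} identifies if $\min_{m\in\M^+}\Psi_m(a)>1$, and fails if $\min_{m\in\M^+}\Psi_m(a)<1$.
\end{theorem}

In particular, for $0<\omega<\infty$, the condition
\[
a>\frac\omega2\big(e^{2/\omega}-1\big)
\]
ensures identification whatever the noise level $\sigma(\cdot)$, and this constant is sharp when $d=1$. It decreases to the Hannan--Quinn constant $1$ as $\omega\to\infty$. If $V_n=o(\ln\ln n)$, no value of $a$ works.

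\begin{proof}
In this proof, constants do not depend on $V_n$. The leave-one-out case is the classical argument. By \eqref{eq.pen}, $n\pen_n(m)/(2\eta_n)\to\sum_\lambda\E[\sigma^2(X)\mid X\in I_\lambda]$ a.s. for $m\in\M^+\cup\{m_0\}$. The limits for $m$ and $m_0$ differ by $\sum_i\tau_i$. By the law of the iterated logarithm, $\limsup G_n(m)/(2\ln\ln n)=\tau_1$. Biased models are excluded because $\pen_n(m_0)\to0$, and the claim follows.

Let $\omega<\infty$. By Lemma~\ref{le.exp} and \eqref{eq.conc}, almost surely $\pen_n(m_0)\to0$, so biased models are again excluded. For $m\in\M^+$, the same bounds give $n(\crit_n(m_0)-\crit_n(m))=T_n+o(1)$ a.s., where
\[
T_n=\|g_n\|^2-\theta_n\|u_n\|^2=V_n|\bar z_n|^2-\theta_n\sum_j|z_{n,j}-\bar z_n|^2 .
\]
Here $z_{n,j}=\sqrt{V_n/n}\sum_{i\in B_{n,j}}\xi_i\varphi(X_i)$, and $\bar z_n$ is their average.
\begin{enumerate}
\item \emph{One sample size.} We claim that, for each fixed $x\in\R$,
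\begin{equation}\label{eq.tail}
\Prob(T_n>x)=(\ln n)^{-\Psi_m(a)+o(1)} .
\end{equation}
We use Yurinskii's coupling \cite[Chap.~10]{Pol02}. In fixed dimension, a sum of independent centered vectors $S_i$ can be coupled with a centered Gaussian vector of the same covariance, so that they differ by more than $3r$ with probability at most $LB(1+|\ln B|)$, where $B=r^{-3}\sum_i\E|S_i|^3$. Apply it to each block. Outside an event of probability $O(n^{-1/10})$, the $z_{n,j}$ are within $n^{-1/10}$ of independent $\mathcal N(0,\Sigma_m)$ vectors, and have norms at most $L\sqrt{\ln n}$. The substitution then changes $T_n$ by $o(1)$. So it suffices to prove \eqref{eq.tail} in the Gaussian case.

There, $T_n$ has the law of $|\Gamma_0|^2-U$, with $U=\theta_n\sum_{j=1}^{V_n-1}|\Gamma_j|^2$ and independent $\Gamma_j\sim\mathcal N(0,\Sigma_m)$. For $0<t<1<t'$, there are constants such that, for all $z\ge0$,
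\[
c\,e^{-t'z/(2\tau_1)}\le\Prob(|\Gamma_0|^2>x+z)\le L\,e^{-tz/(2\tau_1)}.
\]
Moreover, for every $t>0$,
\[
\E e^{-tU/(2\tau_1)}=\prod_i(1+t\theta_n\tau_i/\tau_1)^{-(V_n-1)/2}=(\ln n)^{-\Psi_m(ta)+o(1)} .
\]
Conditioning on $U$ and letting $t,t'\to1$ proves \eqref{eq.tail}.

\item \emph{Identification.} Let $\Psi_m(a)>1$, so that $\omega>0$. Choose $a'<a$ with $\Psi_m(a')>1$. Replacing $\theta_n$ by the constant $2a'/\omega$ increases $T_n$ for large $n$, and \eqref{eq.tail} then holds with $a'$. Take the grid made of the points $\lceil\exp(i^{1-\varepsilon})\rceil$, $i\ge1$, and of the times at which $V_n$ jumps. There is at most one jump to each value $V$, and it occurs when $\ln\ln n\sim V/\omega$. For small $\varepsilon$, both $\Prob(T_k>-1)$ and $(\ln k)^{-2}$ are therefore summable over the grid points $k$.

From a grid point $k$ until just before the next one, $V_n$ is constant and at most $Lk(\ln k)^{-\varepsilon}$ observations arrive. By Doob's inequality, with probability at least $1-(\ln k)^{-2}$, every $|z_{k,j}|$ is at most $L\sqrt{\ln\ln k}$, and every $z_{l,j}$ stays within $(\ln k)^{-\varepsilon/3}$ of $z_{k,j}$ during this period. Then $T_l=T_k+o(1)$. So $T_n\le-1/2$ eventually, almost surely.

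\item \emph{Failure.} Let $(1+\varepsilon)\Psi_m(a)<1$ and $n_i=\lceil\exp(i^{1+\varepsilon})\rceil$. Define $T_i'$ as $T_{n_i}$, with the first $n_{i-1}$ noise variables set to zero. Outside an event of probability $O(n_i^{-1})$, each $z_{n_i,j}$ has norm at most $L\sqrt{\ln n_i}$, and is changed by at most $L(V_{n_i}\ln(n_i)\,n_{i-1}/n_i)^{1/2}$. This decays faster than any power of $i$, so $T_i'=T_{n_i}+o(1)$. The $T_i'$ are independent, and $\sum_i\Prob(T_i'>1)=\infty$ by \eqref{eq.tail}. By the Borel--Cantelli lemmas, $T_{n_i}>1/2$ infinitely often, almost surely.\qedhere
\end{enumerate}
\end{proof}

\section{On the choice of $V$ and of the factor}
A user does not know $d$ in general, and has to be protected against $d=1$. This case occurs, for instance, with regular histograms when $s$ is constant. Table~\ref{tab} lists the resulting thresholds. With incremental blocks, the factor of BIC fails for $V=5$ and works for $V=10$. With reshuffled blocks it fails for every fixed $V$.

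\begin{table}[ht]
\caption{Critical factor $\eta_n$ when $d=1$, from Theorem~\ref{th.as}. The listed factor fails, and any slightly larger exponent gives identification. ``None'' means that the true model is a.s. dominated infinitely often.\label{tab}}
\begin{center}
\begin{tabular}{lcccccc}
\hline\noalign{\smallskip}
$V$ & $2$ or $3$ & $4$ & $5$ & $6$ & $10$ & $20$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Incremental & none & $(\ln n)^2$ & $\ln n$ & $(\ln n)^{2/3}$ & $(\ln n)^{2/7}$ & $(\ln n)^{2/17}$\\
Reshuffled & none & none & none & $n^{2/5}$ & $n^{2/9}$ & $n^{2/19}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

The proof of Theorem~\ref{th.as} suggests a remedy. Each recomputation of the penalty is a new chance for its increment to be too small, so one may recompute it only when the sample size doubles. This replaces $q-2$ by $q$ in $\mathcal S_1$, and is also cheaper.

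\begin{proposition}\label{pr.lazy}
Assume \hyp{Ag}, \hyp{An} and \hyp{Am}, and take any $V\ge2$ and any splitting rule. For $2^b\le n<2^{b+1}$, use the penalty $\theta_nQ_{2^b}(m)/n$. This procedure identifies if $\eta_n$ is non-decreasing, $\eta_n=o(n/\ln n)$ and $\sum_nn^{-1}\eta_n^{-q/2}<\infty$.
\end{proposition}

\begin{proof}
Biased models are excluded as in \eqref{eq.under}. Fix $m\in\M^+$, $k=2^b$ and $Z=Z_k/\sqrt k$. The variable
\[
H=k^{-1/2}\max_{k\le n<2k}\ \max_\lambda\Big|\sum_{k<i\le n}\xi_i\one_{X_i\in I_\lambda}\Big|
\]
is independent of $Z$, and each of its moments is bounded in $k$. Almost surely for large $k$, $G_n(m)\le L(|Z|+H)^2$ for all $n\in[k,2k)$. By Lemma~\ref{le.exp}, selecting $m$ at one of these times then implies $\|\Pi Z\|\le L\zeta_k^{-1/2}(1+H)(1+|Z|)^2$. By Lemma~\ref{le.cone}(a), this has probability at most $L\zeta_{2^b}^{-q/2}$, which is summable in $b$.
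\end{proof}

With this modification, the factor of BIC works for every $V\ge4$, and $\eta_n=(\ln n)^3$ works for $V=2$.

\begin{remark}
The constants in Theorem~\ref{th.prob} are not explicit, and the other results are asymptotic. They also assume that the blocks are chosen independently of the data, so they do not cover splittings stratified according to the $X_i$ or the $Y_i$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Arl07} S. Arlot. Model selection by resampling penalization. arXiv:math/0701542, 2007.
\bibitem{Arl08} S. Arlot. $V$-fold cross-validation improved: $V$-fold penalization. arXiv:0802.0566, 2008.
\bibitem{Arl09} S. Arlot. Model selection by resampling penalization. \emph{Electron. J. Stat.}, 3:557--624, 2009.
\bibitem{AC10} S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. \emph{Stat. Surv.}, 4:40--79, 2010.
\bibitem{AL16} S. Arlot and M. Lerasle. Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. \emph{J. Mach. Learn. Res.}, 17(208):1--50, 2016.
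\bibitem{Bur89} P. Burman. A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika}, 76:503--514, 1989.
\bibitem{DE51} A. Dvoretzky and P. Erd\H{o}s. Some problems on random walk in space. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, pages 353--367, 1951.
\bibitem{Ess68} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.
\bibitem{GvH13} E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 59:1115--1128, 2013.
\bibitem{HQ79} E.~J. Hannan and B.~G. Quinn. The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B}, 41:190--195, 1979.
\bibitem{IM60} K. It\^o and H.~P. McKean. Potentials and the random walk. \emph{Illinois J. Math.}, 4:119--132, 1960.
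\bibitem{KS64} S. Kochen and C. Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.}, 8:248--251, 1964.
\bibitem{Nis88} R. Nishii. Maximum likelihood principle and model selection when the true model is unspecified. \emph{J. Multivariate Anal.}, 27:392--403, 1988.
\bibitem{Pol02} D. Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.
\bibitem{RW05} C.~R. Rao and Y. Wu. Linear model selection by cross-validation. \emph{J. Statist. Plann. Inference}, 128:231--240, 2005.
\bibitem{Sha93} J. Shao. Linear model selection by cross-validation. \emph{J. Amer. Statist. Assoc.}, 88:486--494, 1993.
\bibitem{Sha96} J. Shao. Bootstrap model selection. \emph{J. Amer. Statist. Assoc.}, 91:655--665, 1996.
\bibitem{Yan07} Y. Yang. Consistency of cross validation for comparing regression procedures. \emph{Ann. Statist.}, 35:2450--2473, 2007.
\bibitem{Zha93} P. Zhang. Model selection via multifold cross validation. \emph{Ann. Statist.}, 21:299--313, 1993.
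\end{thebibliography}

\end{document}
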